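\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Degenerate volatility and leverage factors in high-frequency data: a minimax analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the parameters of a Markov stochastic volatility model can be learned from $n$ prices in a fixed short window, when the model may have fewer Brownian shocks than factors. A finite algorithm attaches integers $w_1,\dots,w_L$ to the model. Under a rank condition, either a parameter has no consistent estimator, or its local minimax rate is $n^{-\alpha}$ with $\alpha=k/(2(w_1+1)\cdots(w_\ell+1))$, where the algorithm also gives $k$ and $\ell$. Microstructure noise halves $\alpha$. The condition holds at generic points of every analytic three-factor model, and the possible exponents are then exactly $1/2$, $3/8$, $1/4$, $1/6$ and $1/8$. With more factors, every rational number in $(0,1/2]$ occurs.
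\end{abstract}

\section{Introduction}

Returns and changes in volatility are negatively correlated, a fact known as the leverage effect. How this dependence evolves is disputed. It is constant in \cite{AFL}, a function of the volatility in \cite{BR}, and a factor with its own randomness in \cite{VV}. Curato and Sanfelici \cite{CS} adopt the third view. They estimate the standardized covariation of price and volatility, and examine their estimator in the generalized Heston model of \cite{VV}. Their work leads to a basic question. Once leverage is itself a hidden factor, which features of the model can be learned from one window of prices, and how fast?

The known answers concern the first two steps of the problem. Volatility parameters have the optimal rate $n^{-1/2}$, which becomes $n^{-1/4}$ under noise \cite{GJ}. Leverage and volatility of volatility are estimated at the rate $n^{-1/4}$, or $n^{-1/8}$ under noise \cite{WM,Vet,LLZ,XCW}. Lower bounds without noise are proved in \cite{Hof} for a parametric model, and in \cite{Liu} for nonparametric classes with jumps. The Fourier literature reaches deeper quantities by iterating covariations \cite{BMMRT,Tos}, and the rates above suggest that each iteration halves the exponent.

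This picture presumes that every factor carries a shock of its own. Many models are instead \emph{degenerate}, with a singular diffusion matrix. Examples are path-dependent volatility \cite{HR,GL}, Markovian lifts of rough volatility \cite{AJ}, and any model with perfect price--volatility correlation. Consider the simplest model in which the variance $v$ reacts to the log-price $p$ with a stochastic intensity $y$:
\begin{equation}\label{A}
dp=\sqrt v\,dW,\qquad dv=\kappa(m-v)\,dt+y\,dp,\qquad dy=\varsigma\,dW',
\end{equation}
where $W$ and $W'$ are independent. We show that the optimal rate for $\varsigma$ is $n^{-1/6}$. The drift parameters $\kappa$ and $m$ have the same rate, although the window is fixed.

Our aim is the general law behind this example. Theorem \ref{main} gives the local minimax rate of every parameter, with and without noise, for analytic diffusions of any dimension and rank that satisfy a chain condition of H\"ormander type. At generic points it covers all models with at most three factors, all models with one shock, all two-shock models with imperfect price--volatility correlation, and all elliptic models. The halving rule is the elliptic case. To our knowledge, no such rate theory is available for degenerate hidden factors. The likelihood theory of \cite{GG,FO} treats degenerate diffusions whose components, or their time integrals, are observed exactly, and the rate there is $n^{-1/2}$.

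Several ingredients have earlier sources. Our algorithm is a stochastic relative of the observability and inversion algorithms of control theory \cite{HK,Sil}. The use of a quadratic variation as a new observation is known in filtering \cite{Pic,CKX}. One step of our recursion has the same exponent as the rate $n^{-1/(4H+2)}$ of \cite{GH} for a noisy fractional signal, with $H=w/2$. We use an extended product of increments in the spirit of \cite{Zhou}, and we represent scores by Skorohod integrals as in \cite{Gob}.

Two constructions are new. The upper bound comes from nested regressions on iterated integrals of previously recovered factors. The lower bound comes from a perturbation of the Brownian motions that anticipates on several time scales at once. The need to anticipate is visible in (\ref{A}). An adapted perturbation of $y$ adds a martingale to $v$, and the variance of a martingale cannot be steered back to zero.

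Section \ref{sec2} introduces the model and states the main theorem. Section \ref{sec3} defines the estimator and Section \ref{sec4} gives the lower bound. Section \ref{sec5} treats stochastic leverage models, and Section \ref{sec6} concludes. All proofs are in the Appendix.

\section{Optimal rates for the parameters of hidden factors}\label{sec2}

The state $X$ has $d$ components, called factors, and the first is the efficient log-price $p$. Until it leaves an open set $U\subset\R^d$, it solves
\begin{equation}\label{model}
dX(t)=b(X(t),\theta)\,dt+\Sigma(X(t),\theta)\,dB(t),\qquad X(0)=x,
\end{equation}
where $B$ is an $r$-dimensional Brownian motion. Its later behaviour is arbitrary. Both $x$ and the finite-dimensional parameter $\theta$ are unknown, and we work near a point $(x_0,\theta_0)$. Put $\Gamma(\phi,\phi')=\partial_x\phi\,\Sigma\Sigma^\top\partial_x\phi'^{\top}$ and $\sigma^2=\Gamma(p,p)$. We observe
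\[
\widetilde p(t_i)=p(t_i)+\zeta_i,\qquad t_i=iT/n,\quad i=0,\dots,n.
\]
\begin{itemize}
\item {\bf (H1)} The functions $b$ and $\Sigma$ are real analytic in $(x,\theta)$. At $(x_0,\theta_0)$ we have $\sigma^2>0$, and the Lie algebra generated by the Stratonovich drift and the columns of $\Sigma$ has rank $d$.
\item {\bf (H2)} Either $\zeta_i=0$, and we set $n_*=n$. Or the $\zeta_i$ are i.i.d., centred and independent of $B$, with all moments finite and an absolutely continuous density of finite Fisher information, and we set $n_*=\sqrt n$.
\end{itemize}

\begin{Remark}\label{frob}
The Lie rank condition is no restriction at generic points. If the rank is locally constant and less than $d$, the Frobenius theorem gives coordinates that are constant along the paths. We then regard these as part of $\theta$.
\end{Remark}

\subsection{The layers of a model}

Let $u=(u^1,\dots,u^m)$ be functions of $(x,\theta)$ with $\Gamma(u,u)$ invertible. We call them \emph{drivers}. Every smooth function $\phi$ has a unique decomposition along $X$,
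\begin{equation}\label{dec}
d\phi=\nabla_0\phi\,dt+\sum_{a=1}^m\nabla_a\phi\,du^a+\gamma(\phi)\,dB,
\end{equation}
with $\gamma(\phi)$ orthogonal to the rows of $\partial_xu\,\Sigma$. In particular $(\nabla_a\phi)_{a\ge1}=\Gamma(\phi,u)\Gamma(u,u)^{-1}$. We say that $\phi$ is \emph{spanned} if $\gamma(\phi)$ vanishes identically near $(x_0,\theta_0)$. For a word $I=(a_1,\dots,a_k)$ put $\nabla_I=\nabla_{a_1}\cdots\nabla_{a_k}$. The \emph{weight} $|I|$ counts the letter $0$ twice and every other letter once.

We now list functions $\Phi_j$ that the prices reveal, and select coordinates $z^j$ among them. The vector $z^j$ is always a maximal family of components of $\Phi_j$ such that $z^{\le j}$ has linearly independent $x$-gradients. It may be empty. Start with
\[
\Phi_{-1}=z^{-1}=p,\qquad u_1=p,\qquad f_1=\sigma^2,\qquad J_0=0.
\]
At stage $\ell\ge1$, use (\ref{dec}) with the drivers $u_\ell$ and distinguish two cases.

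\emph{Some component of some $\nabla_If_\ell$ is not spanned.} Let $w_\ell-1$ be the least weight of such a word, and put $J_\ell=J_{\ell-1}+w_\ell$. Define
\begin{gather*}
\Phi_{J_{\ell-1}+i}=(\nabla_If_\ell)_{|I|=i},\qquad 0\le i\le w_\ell-1,\\
u_{\ell+1}=(u_\ell,z^{J_\ell-1}),\qquad
f_{\ell+1}=\big((\nabla_If_\ell)_{|I|=w_\ell},\ \Gamma(\Phi_{J_\ell-1},\Phi_{J_\ell-1})\big).
\end{gather*}
The \emph{levels} $j=J_{\ell-1},\dots,J_\ell-1$ form \emph{layer} $\ell$.

\emph{All $\nabla_If_\ell$ are spanned.} Then we stop and put $L=\ell-1$ and $J=J_L$. The vector $\Phi_J$ consists of the $\nabla_If_{L+1}$ with at most $d$ letters, and $z^J$ is selected in order of increasing length of the word.

Where the ranks of these families of gradients are locally constant, we can write $\Phi_j=G_j(z^{\le j},\theta)$ with $G_j$ analytic. Our structural assumption is the following.
\begin{itemize}
\item {\bf (H3)} At $(x_0,\theta_0)$, for each layer $1\le\ell\le L$:
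\begin{enumerate}
\item[(i)] the matrix $\gamma(z^{J_\ell-1})$ has full row rank;
\item[(ii)] for $J_{\ell-1}\le j\le J_\ell-2$, the matrix
\[
\Big[\frac{\partial\nabla_1z^j}{\partial z^{j+1}},\dots,\frac{\partial\nabla_mz^j}{\partial z^{j+1}},\frac{\partial\nabla_0z^j}{\partial z^{j+2}}\Big]
\]
has full row rank, the last block being omitted when $j=J_\ell-2$.
\end{enumerate}
\end{itemize}
Thus new shocks enter the last level of a layer, and they reach every other level of that layer through loadings or drifts. By (i), $\Gamma(u_{\ell+1},u_{\ell+1})$ is invertible. Each layer adds at least one driver, so the algorithm stops with $L\le r-1$.

Let $K_j(\theta)$ be the space of parameter directions $e$ such that $\partial_eG_i(\cdot,\theta)\equiv0$ for all $i\le j$. We call $(x_0,\theta_0)$ \emph{regular} if the finitely many ranks met in the algorithm, and the dimensions of the $K_j$, are constant near it. Each requirement holds outside the zero set of a non-zero analytic function, so regularity is generic.

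\begin{Lemma}\label{normal}
Assume (H1) and (H3) at a regular point. Near it there are analytic coordinates $z=(z^{-1},\dots,z^J,z^\infty)$ for the state, depending on $\theta$, and $\vartheta=(\vartheta^0,\dots,\vartheta^J,\vartheta^\infty)$ for the parameter, such that
\[
\Phi_j=G_j(z^{\le j},\vartheta^{\le j}),\qquad 0\le j\le J.
\]
For each non-zero direction $e$ of $\vartheta^j$, the function $\partial_eG_j(\cdot,\vartheta)$ is not identically zero. Moreover, all $\nabla_az^J$, $a\ge0$, consist of components of $\Phi_J$.
\end{Lemma}

We fix a product of open boxes $\mathcal V\times\mathcal T$ in the coordinates $(z,\vartheta)$ on which these conclusions, (H3) and $\sigma^2>0$ hold.

\subsection{The minimax rate}

Let $\psi(\theta)$ be a smooth real function that is not constant on any neighbourhood of $\theta_0$. Its \emph{level} is the least $j\le J$ such that $\psi$ is a function of $\vartheta^{\le j}$ near $\theta_0$. The level is $\infty$ if there is no such $j$. Put $\alpha_0=1/2$ and
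\begin{equation}\label{alpha}
\alpha_j=\frac{w_\ell+1-i}{2(w_1+1)\cdots(w_\ell+1)}\qquad\text{for } j=J_{\ell-1}+i,\quad 0\le i\le w_\ell .
\end{equation}
The two expressions for $\alpha_{J_\ell}$ agree. Set $\varepsilon_j=n_*^{-\alpha_j}$ and $\varepsilon_\infty=1$.

\begin{Theorem}\label{main}
Assume (H1)--(H3) at a regular point $(x_0,\theta_0)$, and let $\psi$ have level $j$.
\begin{enumerate}
\item[(a)] If $j\le J$, there are a neighbourhood $\mathcal O$ of $(x_0,\theta_0)$ and estimators $\hat\psi_n$ such that
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{(x,\theta)\in\mathcal O}\PP_{x,\theta}\big(|\hat\psi_n-\psi(\theta)|>K\varepsilon_j\big)=0.
\]
\item[(b)] Suppose that under $\PP_{x_0,\theta_0}$ the state stays in $\mathcal V$ on $[0,T]$ with positive probability, as it does for all small $T$. For every neighbourhood $\mathcal O$ of $(x_0,\theta_0)$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\inf_{\hat\psi_n}\sup_{(x,\theta)\in\mathcal O}\PP_{x,\theta}\big(|\hat\psi_n-\psi(\theta)|\ge c\,\varepsilon_j\big)>0.
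\]
If $j=\infty$, no sequence of estimators is consistent at all points of $\mathcal O$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Formula (\ref{alpha}) can be read as follows. Suppose that each interval of length $g$ gives one measurement of $f_\ell$ with error of order one. Over an interval of length $h$, the part of $f_\ell$ that the drivers do not explain has size $h^{w_\ell/2}$. It becomes visible when $h^{w_\ell}\asymp g/h$. Each interval of this new length $h=g^{1/(w_\ell+1)}$ then gives one measurement of $f_{\ell+1}$.
\end{Remark}

\section{Estimation with and without microstructure noise}\label{sec3}

Choose lengths $h_0\asymp1/n_*$ and $h_\ell\asymp h_{\ell-1}^{1/(w_\ell+1)}$, with $h_0/4$ a multiple of $T/n$ and $h_\ell/4$ a multiple of $h_{\ell-1}$. Then
\begin{equation}\label{scales}
\varepsilon_{J_\ell}\asymp h_\ell^{1/2},\qquad \varepsilon_j\asymp h_\ell^{1/2}\varepsilon_{j+1}\quad\text{for $j$ in layer $\ell$.}
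\end{equation}
An \emph{$\ell$-block} is an interval $(kh_\ell,(k+1)h_\ell]$. From the data in each $\ell$-block we compute an estimate $\hat z$ of $z^{<J_\ell}$ and a measurement $\hat f$ of $f_{\ell+1}$, both at the start of the block. For vectors $a^1,\dots,a^4$ attached to its four quarters, write
\[
[a]=\frac4{h_\ell}(a^3-a^2)(a^4-a^1)^\top .
\]

\textbf{Step 1: the price.} On a $0$-block, let $\hat p^1,\dots,\hat p^4$ be the averages of the observations in the quarters. Put $\hat z=\hat p^1$ and $\hat f=[\hat p]$.

\textbf{Step 2: integration against estimated drivers.} Let $\hat z_0,\hat z_1,\dots$ belong to consecutive $\ell$-blocks, and let $\hat u_k$ be the part of $\hat z_k$ that estimates $u=u_{\ell+1}$. We approximate the solution of $dy=F_0(z^{<J_\ell},y)dt+F(z^{<J_\ell},y)du$ by setting $\hat y_{-1},\hat y_0,\hat y_1$ equal to the initial value and
\begin{equation}\label{euler}
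\hat y_{k+1}=\hat y_k+F_0(\hat z_{k-1},\hat y_{k-1})h_\ell+F(\hat z_{k-1},\hat y_{k-1})(\hat u_{k+1}-\hat u_k),\qquad k\ge1.
\end{equation}

\textbf{Step 3: regression.} Let $1\le\ell\le L$. A quarter of an $\ell$-block has length $h=h_\ell/4$. It contains $N=h/h_{\ell-1}$ blocks of order $\ell-1$, with measurements $\hat f_0,\dots,\hat f_{N-1}$. Let $U^I$, $|I|\le w_\ell$, be the iterated It\^o integrals of time and $u_\ell$ from the start of the quarter. The first letter is the innermost integration, and $U^\emptyset=1$. These integrals solve a linear equation. Apply (\ref{euler}) to it, with the coefficients truncated outside the ball of radius $2$, and put
\[
\hat R_k=(h^{-|I|/2}\hat y^I_{k-1})_{|I|\le w_\ell},\qquad \hat Q=\frac1N\sum_k\hat R_k\hat R_k^\top.
\]
For each component of $f_\ell$, define
\begin{equation}\label{reg}
\big(h^{|I|/2}\,\widehat{\nabla_If_\ell}\big)_{|I|\le w_\ell}=\hat Q^{-1}\frac1N\sum_k\hat R_k\hat f_k ,
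\end{equation}
with the value $0$ if $\det\hat Q<h$. Each quarter thus gives estimates $\hat\Phi_j$ for the levels of layer $\ell$. We use those of the first quarter unless stated otherwise.

The new $\hat z$ consists of the $\hat z$ of the first $(\ell-1)$-block and the relevant components of the $\hat\Phi_j$. The new $\hat f$ consists of the $\widehat{\nabla_If_\ell}$ with $|I|=w_\ell$ and of $[\hat\Phi_{J_\ell-1}]$, which uses all four quarters.

\textbf{Step 4: choice of the parameter.} A \emph{candidate} is a value $\vartheta'$ of $\vartheta^{\le J}$ together with a value $y'(0)$ of $z^J(0)$. Candidates range over a grid in a small fixed box around the base point. The mesh is $\varepsilon_j$ for $\vartheta^j$ and $\varepsilon_J$ for $y'(0)$. Write $G_I$ for the part of $G_J$ that represents $\nabla_If_{L+1}$. Let $\hat y'$ be the scheme (\ref{euler}) on the $L$-blocks for the equation of $z^J$ under the candidate. Extend the $G_j$ to smooth bounded functions with bounded derivatives, and set
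\begin{align*}
\hat\Lambda_j(t)&=h_\ell\sum_{\ell\text{-blocks in }[0,t]}\big(\hat\Phi_j-G_j(\hat z,\vartheta')\big)\qquad\text{for $j$ in layer $\ell$,}\\
\hat\Lambda_J(t)&=h_L\sum_{L\text{-blocks in }[0,t]}\big(\hat f-G_\emptyset(\hat z,\hat y',\vartheta')\big).
\end{align*}
A candidate is \emph{$K$-admissible} if $|\hat\Lambda_j(t)|\le K\varepsilon_j$ for all $0\le j\le J$ and $t\le T/K$. Let $\hat\vartheta$ come from the first admissible candidate, for the least integer $K\ge1$ that has one.

\begin{Theorem}\label{upper}
Under (H1)--(H3) at a regular point, $\hat\vartheta^j-\vartheta^j=O_{\PP}(\varepsilon_j)$ for all $0\le j\le J$, uniformly on a neighbourhood of $(x_0,\theta_0)$.
\end{Theorem}

\section{Lower bound for the estimation error}\label{sec4}

The next result shows that no block of parameters can be estimated faster than in Theorem \ref{upper}, even when the other blocks and the initial value of $z$ are known.

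\begin{Theorem}\label{lower}
Assume (H1)--(H3) at a regular point. Let $(z_0,\vartheta)\in\mathcal V\times\mathcal T$ be such that the state stays in $\mathcal V$ on $[0,T]$ with positive probability. Let $j_*\in\{0,\dots,J,\infty\}$ and let $e$ be a direction of $\vartheta^{j_*}$. Denote by $P_{n,s}$ the law of the observations for the initial point $z_0$ and the parameter $\vartheta+s\varepsilon_{j_*}e$. For all sufficiently small $|s|$,
\[
\liminf_{n\to\infty}\inf_A\big(P_{n,0}(A)+P_{n,s}(A^c)\big)>0 .
\]
\end{Theorem}

\section{Analysis of stochastic leverage models}\label{sec5}

We say that a parameter has \emph{exponent} $\alpha$ if its rate in Theorem \ref{main} is $n_*^{-\alpha}$. This means $n^{-\alpha}$ without noise and $n^{-\alpha/2}$ with noise. Let $\rho$ denote the instantaneous correlation of $p$ and $\sigma^2$.

\begin{Corollary}\label{classes}
Consider an analytic model with $\sigma^2>0$, reduced as in Remark \ref{frob}. In each of the following cases, (H1), (H3) and regularity hold on an open dense set of points. At such a point, a non-constant parameter either has no consistent estimator or has one of the listed exponents.
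\begin{enumerate}
\item[(i)] One shock and any number of factors: $1/2$.
\item[(ii)] Two shocks, $|\rho|<1$, and any number of factors: $1/4$.
\item[(iii)] $\Sigma\Sigma^\top$ invertible: $2^{-k}$ with $1\le k\le d$.
\item[(iv)] At most three factors: $1/2$, $3/8$, $1/4$, $1/6$ or $1/8$. All five occur, as in Table \ref{tab}.
\end{enumerate}
\end{Corollary}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Variance & Third factor & Exponents\\
\hline
$dv=\kappa(m-v)dt+\beta\,dp$ & none & $\kappa,m,\beta$: $1/2$\\
$dv=y\,dt+\beta\,dp$ & $dy=\varsigma\,dW'$ & $\beta$: $3/8$;\quad $\varsigma$: $1/8$\\
$dv=\kappa(m-v)dt+y\,dp$ & $dy=\varsigma\,dW'$ & $\kappa,m,\varsigma$: $1/6$\\
$dv=\kappa(m-v)dt+\nu\sqrt v\,dW''$ & $d\rho=\kappa'(m'-\rho)dt+\varsigma\sqrt{1-\rho^2}\,dW'$ & $\nu$: $1/4$;\quad $\varsigma$: $1/8$\\
\hline
\end{tabular}
\caption{In each row $dp=\sqrt v\,dW$, $W'$ is independent of the other shocks, and $\kappa,\nu,\varsigma>0$. The last row is the generalized Heston model, with $d\langle W,W''\rangle=\rho\,dt$. Its drift parameters have no consistent estimator.}\label{tab}
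\end{table}

Case (ii) shows that the number of covariations needed to express a parameter does not determine its rate. With two shocks, everything that can be learned is learned as fast as the leverage itself. The table also shows how strongly the rate depends on the form of the leverage. The speed of mean reversion $\kappa$ has exponent $1/2$ under a constant loading and $1/6$ under a stochastic one, and it cannot be estimated in the generalized Heston model.

\begin{Corollary}\label{rational}
Every rational number in $(0,1/2]$ is the exponent of a parameter in an analytic stochastic volatility model with at most two shocks.
\end{Corollary}

\section{Conclusions}\label{sec6}

The rate at which prices reveal a hidden parameter is set by the number of integrations that separate each new shock from what is already observed. An integration against a recovered factor counts once, and an integration in time counts twice. Formula (\ref{alpha}) turns these counts into matching upper and lower bounds with no logarithmic loss. At generic points and on short windows, this settles the problem for all analytic three-factor models.

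The result is local and concerns rates, not efficiency constants. It uses a parametric drift. It does not cover singular points, or models that violate (H3), such as those in which two new coordinates of one level share a single new shock. These cases remain open.

\appendix
\setcounter{section}{1}\setcounter{Theorem}{0}
\section*{Appendix: Proofs}

Constants $C$, $C_q$ do not depend on $n$. An event is \emph{negligible} if its probability is at most $C_qn^{-q}$ for every $q$. Both bounds use the following result of Kusuoka and Stroock \cite[Theorem (A.6)]{KS}. The It\^o and Stratonovich versions are equivalent, since the two families differ by an invertible linear map.

\begin{Lemma}\label{KS}
Let $S=(S^I)_{|I|\le k}$ be the iterated It\^o integrals of time and a standard Brownian motion, with $S^\emptyset=1$. The least eigenvalue $\lambda$ of $\int_0^1S_tS_t^\top dt$ has negative moments of all orders.
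\end{Lemma}

The \emph{It\^o coefficients} of a process $\Lambda=\Lambda_\emptyset$ are defined recursively by $d\Lambda_I=\Lambda_{0I}dt+\sum_{a\ge1}\Lambda_{aI}dB^a$.

\begin{Lemma}\label{ball}
Let $\tau$ be a stopping time with $\PP(\tau\le s)\le C_qs^q$ for all $q$. Suppose that up to $\tau$ all It\^o coefficients of $\Lambda$ exist and are bounded in every $L^q$. Suppose also that their initial values are deterministic, with $\sum_{|I|\le k}|\Lambda_I(0)|^2\ge c>0$. Then for $t_0>0$ and every $q$,
\[
\PP\Big(\sup_{t\le t_0\wedge\tau}|\Lambda(t)|\le\eta\Big)\le C\eta^q,
\]
where $C$ depends only on $q,k,c,t_0$ and the assumed bounds.
\end{Lemma}

\begin{proof}
We may assume that $s=\eta^{2/(k+1)}\le t_0\wedge1$. On $\{\tau>s\}$, the It\^o--Taylor formula writes $\Lambda$ as $\sum_{|I|\le k}\Lambda_I(0)S^I$ plus a remainder. The root mean square of the remainder over $[0,s]$ is $s^{(k+1)/2}\xi$, with $\xi$ bounded in every $L^q$. By scaling, that of the sum is at least $(c\lambda)^{1/2}s^{k/2}$, with $\lambda$ distributed as in Lemma \ref{KS}. The event therefore implies $(c\lambda)^{1/2}\le s^{1/2}(1+\xi)$. Markov's inequality concludes.
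\end{proof}

\begin{proof}[Proof of Lemma \ref{normal}]
Complete $z^{\le J}$ to a chart by components $z^\infty$ of $x$. The constant rank theorem gives $\Phi_j=G_j(z^{\le j},\theta)$.

Choose finitely many values of $z$ such that the map $\pi_j(\theta)$ listing $G_0,\dots,G_j$ at these values satisfies $\ker d\pi_j(\theta_0)=K_j(\theta_0)$. For nearby $\theta$, the kernel contains $K_j(\theta)$ and has dimension at most $\dim K_j(\theta_0)$. By regularity it equals $K_j(\theta)$. Select $\vartheta^0,\vartheta^1,\dots$ successively among the components of $\pi_0,\pi_1,\dots$ so that $\ker d\vartheta^{\le j}=K_j$, and complete them by $\vartheta^\infty$. This proves the assertions on $G_j$.

At the last stage, the functions $\nabla_az^{<J}$ and $\Gamma(u_{L+1},u_{L+1})$ are fixed polynomials in $(\Phi_{<J},f_{L+1})$. Indeed, a spanned function keeps its decomposition when drivers are added, and $\Gamma(z^{J_\ell-1},u_\ell)=(\nabla_az^{J_\ell-1})_{a\ge1}\Gamma(u_\ell,u_\ell)$ at stage $\ell$. Hence, by It\^o's formula, if the words of some length $k\ge1$ add no coordinate, longer words add none either. At most $d-1$ coordinates can be added. So $z^J$ uses only words of fewer than $d$ letters.
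\end{proof}

\subsection*{The upper bound}

Fix two nested compact neighbourhoods of $x_0$ inside the chart. Let $\tau$ be the exit time from the smaller one, and let $\mathcal O$ be so small that the initial points stay away from its boundary. Modify the coefficients and all functions of Section \ref{sec2} outside the larger one, so that they are smooth and bounded with bounded derivatives. Let $\F_t$ be generated by $B$ and the noise up to time $t$, and put $\E_t=\E[\,\cdot\mid\F_t]$.

In this part, $\xi=O(a)$ means $\|\xi\|_q\le C_qa$ for all $q$, uniformly over blocks, candidates and $\mathcal O$. An estimate for an $\ell$-block starting at $t$ is asserted on the event $\{t\le\tau+h_{\ell+1}+\dots+h_L\}\in\F_t$, and sums over blocks are stopped accordingly. Leaving the larger neighbourhood before $\tau+h_0+\dots+h_L$ is negligible. All our statistics are $O(n^C)$ for some $C$, so negligible events do not affect the estimates.

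\begin{Lemma}\label{blocks}
On an $\ell$-block starting at $t$, with Brownian increment $\Delta B$,
\begin{gather}
\hat z-z^{<J_\ell}(t)=O(h_\ell^{1/2}),\qquad \E_t[\hat z]-z^{<J_\ell}(t)=O(h_\ell),\label{Ia}\\
\hat f=O(1),\qquad \E_t[\hat f]=f_{\ell+1}(t)+O(h_\ell^{1/2}),\qquad \E_t[\hat f\otimes\Delta B]=O(h_\ell).\label{Ib}
\end{gather}
If $\ell\ge1$ and $j$ is in layer $\ell$, then
\begin{equation}\label{Ic}
\hat\Phi_j-\Phi_j(t)=O(\varepsilon_{j+1}),\qquad \E_t[\hat\Phi_j]-\Phi_j(t)=O(\varepsilon_j).
\end{equation}
For bounded Lipschitz $F_0,F$, the scheme (\ref{euler}) started at $t$ satisfies $\hat y_k-y(t+kh_\ell)=O(h_\ell^{1/2})$ for $kh_\ell\le T$.
\end{Lemma}

\begin{proof}
\emph{The scheme.} We first deduce the last assertion from (\ref{Ia}). Put $g=h_\ell$, $s_k=t+kg$, $e_k=\hat u_k-u(s_k)$ and $\hat F_k=F(\hat z_{k-1},\hat y_{k-1})$. The variable $\hat F_k$ is $\F_{s_k}$-measurable, and $\hat F_k-\hat F_{k-1}=O(g^{1/2})$. Summation by parts gives
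\[
\sum_k\hat F_k(e_{k+1}-e_k)=O(g^{1/2})-\sum_k(\hat F_k-\hat F_{k-1})e_k .
\]
The last sum has at most $T/g$ terms. Each is $O(g)$ and has conditional mean $O(g^{3/2})$. By Burkholder's inequality the sum is $O(g^{1/2})$. We may therefore replace $\hat u_k$ by $u(s_k)$ in (\ref{euler}). The Lipschitz property and Burkholder's inequality then give $a_k^2\le Cg+Cg\sum_{i<k}a_i^2$ for $a_k=\|\hat y_k-y(s_k)\|_q$, $q\ge2$. Gronwall's lemma concludes.

\emph{The case $\ell=0$.} Freeze the coefficients at $t$. Up to $O(h_0)$, the difference $\hat p^i-p(t)$ is the sum of a Brownian average and a noise average. The four noise averages are independent, centred and $O(h_0^{1/2})$. For a standard Brownian motion and $s_1\le s_2\le s_3\le s_4$, we have $\E[(W_{s_3}-W_{s_2})(W_{s_4}-W_{s_1})]=s_3-s_2$. Averaging over the quarters gives $h_0/4$. Odd Gaussian moments vanish, so (\ref{Ia}) and (\ref{Ib}) follow.

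\emph{Expansion of the regression.} Assume the lemma for $\ell-1$. Write $w=w_\ell$, $u=u_\ell$, $g=h_{\ell-1}$ and $h=h_\ell/4$, so that $g\asymp h^{w+1}$ and $N\asymp h^{-w}$. Let $f$ be a component of $f_\ell$. Put
\[
\bar B_s=h^{-1/2}(B(t+sh)-B(t)),\quad 0\le s\le4,\qquad \bar u=(\partial_xu\,\Sigma)(X(t))\bar B.
\]
Consider one quarter, with starting time $t'$, and rescale it to $[0,1]$. Let $R$ be the vector of iterated integrals of time and $\bar u$ on it, up to weight $w$. For $|I|=w-1$, integrate the increment of $\gamma(\nabla_If)(X(t))\bar B$ successively along the letters of $I$, against time and $\bar u$. Let $H$ be the sum of these processes.

Words of weight below $w-1$ are spanned. Iterating (\ref{dec}) therefore gives
\[
f(t'+sh)=\sum_{|I|\le w}\nabla_If(t')\,U^I(t'+sh)+h^{w/2}H_s+O(h^{(w+1)/2}).
\]
The scheme approximates each $U^I$ within $O(g^{1/2})=O(h^{(w+1)/2})$, the truncation being active only on a negligible event. In particular $\hat R_k=R_{k/N}+O(h^{1/2})$, and $\hat R_k$ is measurable at the start $s_k$ of the $k$th sub-block. Put $c=(h^{|I|/2}\nabla_If(t'))_I$ and $m_k=\hat f_k-\E_{s_k}\hat f_k$. Then
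\[
\hat f_k=\hat R_k^\top c+h^{w/2}H_{k/N}+m_k+O(h^{(w+1)/2}).
\]
Let $Q=\int_0^1RR^\top ds$. Since $\bar u$ is non-degenerate, Lemma \ref{KS} gives $Q^{-1}=O(1)$. Also $\hat Q=Q+O(h^{1/2})$. So the event $\det\hat Q<\max(h,\frac12\det Q)$ is negligible. The left side $\hat c$ of (\ref{reg}) therefore satisfies
\begin{equation}\label{exp}
h^{-w/2}(\hat c-c)=A+Q^{-1}\mathcal N+O(h^{1/2}),
\end{equation}
where
\[
A=Q^{-1}\int_0^1RH\,ds=O(1),\qquad \mathcal N=\frac{h^{-w/2}}N\sum_k\hat R_km_k=O(1).
\]

We use two symmetries. Reflecting the part of $\bar B$ orthogonal to $\bar u$ fixes $R$ and changes the sign of $H$. Hence $\E_tA=0$. Replacing $\bar B$ by $-\bar B$ multiplies $R^I$ by $(-1)^{|I|}$ and $H$ by $(-1)^w$. Hence it multiplies $A_I$ by $(-1)^{w+|I|}$.

\emph{Decoupling of the measurement errors.} Let $\xi$ be a polynomial in the iterated integrals of time and $\bar B$ over the four quarters and in the entries of the four matrices $Q^{-1}$. Let its coefficients be $\F_t$-measurable and $O(1)$. If $a_k=O(1)$ is $\F_{s_k}$-measurable, we claim that
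\begin{equation}\label{decouple}
\E_t\Big[\xi\,N^{-1/2}\sum_ka_km_k\Big]=O(h^{1/2}).
\end{equation}
The Malliavin derivative $D_s$, with respect to $\bar B$, of an iterated integral is a sum of products of iterated integrals before and after $s$. Thus, within each quarter, $D_s\xi=O(1)$ and $D_s\xi-D_{s'}\xi=O(|s-s'|^{1/2})$. Also $D_sD_{s'}\xi=O(1)$. The Clark--Ocone formula gives $\xi=\E_t\xi+\int\phi\,d\bar B$. Applied once more to $D_s\xi$, it gives $\phi_s-\phi_{s'}=O(|s-s'|^{1/2})$ within each quarter.

Only the integral over the $k$th sub-block contributes to $\E_t[\xi a_km_k]$. Freezing $\phi$ at the start of this sub-block costs $O(1/N)$. By (\ref{Ib}), the frozen term contributes $O(gh^{-1/2})$, which is also $O(1/N)$. So the left side of (\ref{decouple}) is $O(N^{-1/2})=O(h^{1/2})$.

\emph{Conclusion of the induction.} By (\ref{exp}), (\ref{decouple}) and $\E_tA=0$, the estimate of $\nabla_If$ has error $O(h^{(w-|I|)/2})$ and conditional bias $O(h^{(w+1-|I|)/2})$. This gives (\ref{Ic}) and (\ref{Ia}). For $|I|=w$ the variable $A_I$ is even in $\bar B$, so $\E_t[A_I\bar B_4]=0$. With (\ref{decouple}), this proves (\ref{Ib}) for these components.

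It remains to treat $[\hat\Phi]$, where $\Phi=\Phi_{J_\ell-1}$. Put $\Sigma_\Phi=(\partial_x\Phi\,\Sigma)(X(t))$. In quarter $i$, keeping the components of weight $w-1$ in (\ref{exp}),
\[
h^{-1/2}(\hat\Phi^i-\Phi(t))=Y^i+(Q^{-1}\mathcal N)^i+O(h^{1/2}),\qquad Y^i=\Sigma_\Phi\bar B_{i-1}+A^i .
\]
The two factors of $[\hat\Phi]$ involve different quarters. In a product of two terms $\mathcal N$, the earlier one can thus be absorbed in the weights $a_k$. By (\ref{decouple}), for $\xi=1$ or a component of $\bar B_4$,
\[
\E_t\big[\xi[\hat\Phi]\big]=\E_t\big[\xi\,(Y^3-Y^2)(Y^4-Y^1)^\top\big]+O(h^{1/2}).
\]
All $Y^i$ are odd in $\bar B$, so the leading term vanishes for the components of $\bar B_4$. Given $\F_t$, the pairs $(A^i,\Delta_i)$ with $\Delta_i=\bar B_i-\bar B_{i-1}$ are centred and i.i.d. For $\xi=1$ the leading term is therefore
\[
\Sigma_\Phi\Sigma_\Phi^\top+\E_t\big[A^3\Delta_3^\top-A^2\Delta_2^\top\big]\Sigma_\Phi^\top=\Gamma(\Phi,\Phi)(X(t)).\qedhere
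\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For a candidate, put $\Delta^j=\vartheta'^j-\vartheta^j$ if $j<J$, and $\Delta^J=(\vartheta'^J-\vartheta^J,\,y'(0)-z^J(0))$. Let $\varrho=\max_j|\Delta^j|/\varepsilon_j$. Let $y'$ solve the candidate's equation for $z^J$, driven by the true $z^{<J}$. Put $f'=G_\emptyset(z^{<J},y',\vartheta')$ and
\[
\Lambda_j(t)=\int_0^t\big(\Phi_j-G_j(z,\vartheta')\big)ds\quad(j<J),\qquad \Lambda_J(t)=\int_0^t(f_{L+1}-f')\,ds.
\]

\emph{Approximation.} We have
\begin{equation}\label{approx}
\sup_{t\le\tau\wedge T}|\hat\Lambda_j(t)-\Lambda_j(t)|=O\big(\varepsilon_j+h_L^{1/2}|\Delta^{\le j}|\big).
\end{equation}
To see this for $j$ in layer $\ell$, expand $G_j$ to second order. Coordinates of earlier layers have errors $O(h_{\ell-1}^{1/2})=O(\varepsilon_j)$. By (\ref{Ic}) and $\varepsilon_{j+1}^2\le C\varepsilon_j$, the error of each summand is a martingale difference of order $\varepsilon_{j+1}$ plus $O(\varepsilon_j)$. The total is $O(h_\ell^{1/2}\varepsilon_{j+1}+\varepsilon_j)=O(\varepsilon_j)$. The Riemann sum error gives the second term of (\ref{approx}). For $j=J$, use (\ref{Ia}), (\ref{Ib}) and the bound for the scheme.

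\emph{Identification.} Consider the initial It\^o coefficients of $\Lambda_j$ as smooth functions of the candidate. We claim that, at $(x_0,\theta_0)$ and the true candidate, their derivatives in a non-zero direction $e$ of $\Delta^j$ do not all vanish.

Call a smooth function of a diffusion \emph{flat} if all its It\^o coefficients vanish at time $0$. By It\^o's product rule, flat functions form an ideal. This ideal is stable under the Stratonovich vector fields, hence under their brackets. By (H1), all derivatives at $x_0$ of a flat function of $X$ vanish. If the function is analytic, it is zero. For $j<J$ the claim now follows from Lemma \ref{normal}.

For $j=J$, let $\dot G_I$ and $\dot y$ be the derivatives in direction $e$ of the processes $G_I(z^{<J},y',\vartheta')$ and $y'$. They are smooth functions of the diffusion $(X,\dot y)$. Recall that $\nabla_az^{<J}$ and $\Gamma(u_{L+1},u_{L+1})$ are fixed polynomials in $(\Phi_{<J},f_{L+1})$. When $\Delta^{<J}=0$, It\^o's formula shows that the coefficient of $du^a$ (or of $dt$, if $a=0$) in $dG_I(z^{<J},y',\vartheta')$ is
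\[
G_{aI}(z^{<J},y',\vartheta')+\text{a smooth multiple of }(f'-f_{L+1}).
\]
The corresponding coefficient of $d\dot G_I$ is thus $\dot G_{aI}$ plus a multiple of $\dot G_\emptyset$.

Suppose that $\dot G_\emptyset$ is flat. The drivers are non-degenerate, so induction on the length shows that every $\dot G_I$ with at most $d$ letters is flat. The components of $\dot y$ are among them. Hence $\dot y$ is flat and $\dot y(0)=0$. It follows that the partial derivative of $G_J$ in the parameter part of $e$ is flat. By Lemma \ref{normal}, $e=0$. This proves the claim.

By linear algebra, finitely many coefficients suffice for all $e$. By continuity, if $\mathcal O$ and the box of candidates are small, the initial coefficients of $\Lambda_j$ up to some fixed weight have norm at least $c|\Delta^j|-C|\Delta^{<j}|$. Moreover, all It\^o coefficients of $\Lambda_j$ are $O(|\Delta^{\le j}|)$ up to time $\tau$. For $j=J$ this uses $y'-z^J=O(|\Delta^{\le J}|)$.

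\emph{Conclusion.} For a candidate with $\varrho>0$, choose $j$ with $|\Delta^j|=\varrho\,\varepsilon_j$. By (\ref{scales}), $|\Delta^{<j}|\le Ch_L^{1/2}|\Delta^j|$. So Lemma \ref{ball} applies to $\Lambda_j/|\Delta^j|$ for large $n$. Put $\eta=\varrho^{-1}+h_L^{1/2}$ and fix $K$. If $\tau>T/K$ and the candidate is $K$-admissible, (\ref{approx}) bounds $\sup_{t\le T/K}|\Lambda_j(t)|/|\Delta^j|$ by a variable that is $O(\eta)$. Splitting according to whether this variable exceeds $\sqrt\eta$, we get for every $q$
\begin{equation}\label{far}
\PP(\tau>T/K\text{ and the candidate is $K$-admissible})\le C_{q,K}\big(\varrho^{-1}+h_L^{1/2}\big)^q .
\end{equation}
Some candidate has $\varrho\le C$, and it satisfies $\sup_{t\le\tau\wedge T}|\hat\Lambda_j(t)|=O(\varepsilon_j)$ for all $j$. For large fixed $K$, with probability close to one, $\tau>T/K$ and this candidate is $K$-admissible. Admissibility is monotone in $K$, so the selected candidate is then $K$-admissible too. On $\{\tau>T/K\}$, $K$-admissibility is the same in the original and modified models.

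The number of candidates with $\varrho\le M$ is at most $CM^C$ for $M\ge1$, and their total number is polynomial in $n$. Sum (\ref{far}) over those with $\varrho>M$, taking $q$ large. The sum tends to zero as $n\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection*{The lower bound}

\begin{proof}[Proof of Theorem \ref{lower}]
We construct a shift of the Brownian motion, of order one, that hides the derivative of the prices in $s$. Keep the lengths $h_\ell$, except that $h_0=T/n$ in the absence of noise. Choose $h_{-1}\asymp h_0^2$ dividing $h_0$, and put $h_{L+1}=1$ and $\varepsilon_{-1}=h_0$. Let layer $0$ consist of level $-1$, with $u_0$ empty. Let layer $L+1$ consist of the levels $J$ and $\infty$.

\emph{Step 1: the equations in the chart.} The state has the law of the solution $Z$ of
\begin{equation}\label{chart}
dz^j=\mu^j\,dt+\beta^j\,du_\ell+\Sigma^j\,dB^\ell,\qquad j\text{ in layer }\ell,
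\end{equation}
where $B^0,\dots,B^{L+1}$ are independent Brownian motions. Here $\mu^j$ and $\beta^j$ come from (\ref{dec}). For the drivers $j=J_\ell-1$, the matrix $\Sigma^j=(\gamma(z^j)\gamma(z^j)^\top)^{1/2}$ is invertible. Further $\Sigma^\infty=\gamma(z^\infty)$, and all other $\Sigma^j$ vanish. By the construction and Lemma \ref{normal}, the following hold for both state and parameter.
\begin{itemize}
\item For $j<J$, the coefficients $\beta^j$ and $\Sigma^j$ depend only on levels $\le j+1$.
\item For $j<J$, the drift $\mu^j$ depends only on levels $\le j+2$, unless $z^j$ is a driver.
\item The coefficients $\mu^J$ and $\beta^J$ depend only on levels $\le J$.
\end{itemize}

Choose $T'>T$ and a compact $\mathcal K_0\subset\mathcal V$ in which $Z$ stays on $[0,T']$ with positive probability when $s=0$. Choose compact sets $\mathcal K_1,\mathcal K_2\subset\mathcal V$, each containing the previous one in its interior. Extend all coefficients from a neighbourhood of $\mathcal K_2$ by a smooth cutoff.

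\emph{Step 2: the linearized system.} For a deterministic control $c=(c^0,\dots,c^L)$ acting on $(B^0,\dots,B^L)$, put $\dot Z=\partial_sZ+\langle DZ,c\rangle_{L^2}$. For $j$ in layer $\ell$, differentiation of (\ref{chart}) gives
\[
d(\dot z^j-\beta^j\dot u_\ell)=\dot\mu^jdt+\dot\beta^jdu_\ell+\dot\Sigma^jdB^\ell-(d\beta^j)\dot u_\ell-d\langle\beta^j,\dot u_\ell\rangle+\Sigma^jc^\ell dt,
\]
with $c^{L+1}=0$. The controls of the earlier layers have cancelled. The bracket involves only derivatives of levels $\le J_{\ell-1}\le j$.

Let $V^\ell$ collect the variables $\varepsilon_j^{-1}(\dot z^j-\beta^j\dot u_\ell)$ of layer $\ell$. Add to $V^{L+1}$ a coordinate equal to $1$, which carries the derivative of the parameter. All other coordinates vanish at time $0$. While $Z\in\mathcal K_2$,
\begin{equation}\label{lin}
dV^\ell=\sum_k\Big(P_0^{\ell k}V^k\,dt+\sum_{a\ge1}P_a^{\ell k}V^k\,dB_a\Big)+h_\ell^{-1}C^\ell c^\ell\,dt,
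\end{equation}
where the $B_a$ are the scalar Brownian components. The coefficients are smooth functions of $(Z,s)$, which we also extend by a cutoff. The entry linking level $j'$ to level $j$ carries the factor $\varepsilon_{j'}/\varepsilon_j$. Step 1 and (\ref{scales}) give the following bounds, valid for all derivatives as well:
\begin{equation}\label{orders}
|P_a^{\ell k}|\le Ch_\ell^{-1/2},\quad |P_0^{\ell k}|\le Ch_\ell^{-1}\quad(k\ge\ell),\qquad |P_a^{\ell k}|+|P_0^{\ell k}|\le Ch_k^{1/2}\quad(k<\ell).
\end{equation}

For $\ell\le L$, the matrix $C^\ell$ is bounded, and its range is the space of level $J_\ell-1$. Up to errors of order $h_\ell^{1/2}$, we have $h_\ell^{1/2}P_a^{\ell\ell}=A_a$ and $h_\ell P_0^{\ell\ell}=A_0$. Here $A_a$ maps level $j+1$ to level $j$, and $A_0$ maps level $j+2$ to level $j$. Their blocks are those of (H3)(ii), up to factors bounded above and below and an invertible recombination of the letters $a\ge1$. By downward induction on $j$, the range of $C^\ell$ and its images under products of the $A_a$, $a\ge0$, span layer $\ell$. This holds uniformly on $\mathcal K_2$.

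Freeze these matrices at a point of $\mathcal K_2$. Let $d\Psi=A_0\Psi\,dt+\sum_aA_a\Psi\,dB_a$ on $[0,1]$, with $\Psi_0=\mathrm{Id}$. Then
\[
d\Psi^{-1}=-\Psi^{-1}\Big(\big(A_0-\textstyle\sum_aA_a^2\big)dt+\sum_aA_a\,dB_a\Big).
\]
All these matrices lower the level. So $\Psi_t^{-1}C^\ell=\sum_IS_t^IC_I$ is a finite sum, and the columns of the matrices $C_I$ span the layer. By Lemma \ref{KS}, the Gramian
\begin{equation}\label{gram}
Q^\circ=\int_0^1(\Psi_1\Psi_t^{-1}C^\ell)(\Psi_1\Psi_t^{-1}C^\ell)^\top dt
\end{equation}
has an inverse bounded in every $L^q$, uniformly on $\mathcal K_2$.

Our controls will be constant on the blocks of length $h_{-1}$. The solution of (\ref{lin}) is affine in their finitely many values. It is therefore defined for anticipating controls by substitution, and $\dot Z=\partial_sZ+\langle DZ,c\rangle_{L^2}$ remains true.

\emph{Step 3: products over blocks.} A quantity attached to an interval is a function of the starting point $z$, of $s$, and of the Brownian increments in the interval. From now on, $O(a)$ means that the quantity, and each of its mixed derivatives in $(z,s)$ and in the Malliavin sense, has $L^q$ norm at most $Ca$, uniformly in $(z,s)$. The constant may depend on $q$ and on the derivative. Orders multiply by H\"older's inequality. They are preserved when $z$ is replaced by the current value of $Z$.

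For $-1\le\ell\le L$, delete the layers $0,\dots,\ell$ from (\ref{lin}), and adjoin $c^{\ell+1},\dots,c^L$ as constant coordinates. Let $F^\ell$ be the fundamental matrix of this system. Rescaling time in (\ref{orders}) and using the standard estimates for linear equations, we get $F^\ell=O(1)$ on intervals of length at most $Ch_{\ell+1}$. For $\ell\ge0$ and intervals of length at most $h_\ell$, the last bound in (\ref{orders}) gives
\begin{equation}\label{split}
F^{\ell-1}=\begin{pmatrix}\Psi+O(h_\ell^{1/2})&O(1)\\ O(h_\ell)&F^\ell+O(h_\ell)\end{pmatrix}.
\end{equation}
The first block is layer $\ell$, the coordinate $c^\ell$ is omitted, and $\Psi$ stands for the frozen flow in rescaled time.

Suppose that matrices $M_i=F_{i+1,i}+E_i$, $0\le i<N$, are attached to consecutive blocks of length $g$. Assume that $Ng\le C$, that $F_{k,i}=O(1)$ is a fundamental matrix, and that $E_i=O(g)$. Then
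\begin{equation}\label{prod}
\Pi_k:=M_{k-1}\cdots M_0=F_{k,0}+O(kg).
\end{equation}
Indeed, $\Pi_k=F_{k,0}+\sum_{i<k}F_{k,i+1}E_i\Pi_i$. Let $x_{m,q}(k)$ be the $L^q$ norm of $\Pi_k$ with its derivatives up to order $m$. Given the past of block $i$, the factor $F_{k,i+1}E_i$ has conditional $L^q$ norm at most $Cg$. This bounds the term in which all derivatives fall on $\Pi_i$. H\"older's inequality bounds the others. Thus
\[
x_{m,q}(k)\le C+Cg\sum_{i<k}\big(x_{m,q}(i)+x_{m-1,2q}(i)\big),
\]
with the last term absent for $m=0$. Gronwall's lemma and induction on $m$ give $\Pi_k=O(1)$, and (\ref{prod}) follows.

\emph{Step 4: the control.} Each $\ell$-block, $0\le\ell\le L$, will receive a Gramian $Q$. Call a block \emph{good} if $Z$ stays in $\mathcal K_1$ on it, and if the Gramians of the block and of all its sub-blocks have determinant larger than the respective length.

We claim that for $-1\le\ell\le L$, each $\ell$-block carries matrices
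\[
M=F^\ell+O(h_\ell),\qquad \mathsf C(t)=O(1),\qquad \mathsf P(t)=O(1)
\]
with the following property when the block is good. Suppose that $V^0,\dots,V^\ell$ vanish at its start. Let $\mathsf v$ be the initial value of the other layers and of their controls, which are held constant. Then the control $(c^0,\dots,c^\ell)(t)=\mathsf C(t)\mathsf v$ gives $V^0(t)=\mathsf P(t)\mathsf v$. At the end of the block, $V^0,\dots,V^\ell$ vanish again and the other coordinates equal $M\mathsf v$.

For $\ell=-1$ take $M=F^{-1}$, the fundamental matrix of the whole system. Assume the claim for $\ell-1$, and put $h=h_\ell$, $g=h_{\ell-1}$ and $N=h/g\ge C^{-1}/h$. On the $i$th sub-block, give $c^\ell$ a constant value $c_i$ and apply the construction for $\ell-1$. By linearity, the final value of the layers $\ge\ell$ has the form
\[
\Pi\mathsf v+\frac1N\sum_i\mathsf K_ic_i .
\]
By (\ref{prod}), $\Pi$ consists of the relevant columns of $F^{\ell-1}+O(h)$. The effect of $c_i$ at the end of its own sub-block is $h^{-1}\int F^{\ell-1}C^\ell\,dt+O(g)$, which is $O(1/N)$. Propagating it by (\ref{prod}) gives
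\[
\mathsf K_i=\frac1g\int_{\text{sub-block }i}F^{\ell-1}_{\mathrm{end},t}\,C^\ell(t)\,dt+O(h).
\]
By (\ref{split}), the rows of $\mathsf K_i$ in the layers $>\ell$ are $O(h)$. Its rows $\mathsf K_i^\ell$ in layer $\ell$ equal $\Psi_1\Psi_{i/N}^{-1}C^\ell+O(h^{1/2})$. Hence
\[
Q:=\frac1N\sum_i\mathsf K_i^\ell(\mathsf K_i^\ell)^\top=Q^\circ+O(h^{1/2}).
\]

Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\chi_0$ be smooth, equal to $1$ on $\mathcal K_1$ and supported in $\mathcal K_2$. Put
\[
Q^-=\chi_0(z)\,\chi(2\det Q/h)\,Q^{-1}.
\]
For $z\in\mathcal K_2$, the bound on the inverse of (\ref{gram}) shows that the event $\det Q\le\max(2h,\frac12\det Q^\circ)$ is negligible. Off this event, $1/\det Q$ is bounded in every $L^q$. On it, $Q^-$ and its derivatives obey polynomial bounds in $n$. Thus $Q^-=O(1)$. Choose
\[
c_i=-(\mathsf K_i^\ell)^\top Q^-\,\Pi^\ell\mathsf v,
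\]
where $\Pi^\ell$ denotes the rows of layer $\ell$.

On a good block $Q^-=Q^{-1}$, so the final value of $V^\ell$ is zero. By (\ref{split}), the final value of the other coordinates is $(F^\ell+O(h))\mathsf v$. By (\ref{prod}), the matrices giving the values at the starts of the sub-blocks are $O(1)$. Hence so are the new $\mathsf C(t)$ and $\mathsf P(t)$. This proves the claim.

Cover $[0,T]$ by $L$-blocks, which lie in $[0,T']$ for large $n$, and apply (\ref{prod}) once more. We obtain a control $c(t)=O(1)$ and a process $\bar V(t)=O(1)$. If all blocks are good, then
\begin{equation}\label{hide}
\partial_sp(t)+\langle Dp(t),c\rangle_{L^2}=h_0\bar V(t),\qquad t\le T,
\end{equation}
and both sides vanish at the multiples of $h_0$.

\emph{Step 5: integration by parts.} Let $\omega\ge0$ be smooth, vanish on $\mathcal K_0$, and equal $1$ outside a compact subset of the interior of $\mathcal K_1$. Put
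\[
\Upsilon_0=(1-\chi)\Big(\frac1a\iint_{[0,T']^2}\frac{|Z(t)-Z(t')|^8}{|t-t'|^4}\,dt\,dt'\Big)\,(1-\chi)\Big(a'\int_0^{T'}\omega(Z(t))\,dt\Big).
\]
The double integral is $O(1)$. By Sobolev embedding it controls the $\frac14$-H\"older seminorm of $Z$. Choose first $a$ and then $a'$ large. Then $\E\Upsilon_0>0$ at $s=0$, and $\Upsilon_0>0$ forces $Z$ to stay in $\mathcal K_1$.

Let $\Upsilon$ be the product of $\Upsilon_0$ and of the factors $\chi(\det Q/h_\ell)$ of all blocks. If $\Upsilon>0$, all blocks are good. There are polynomially many factors, and where $Z$ stays in $\mathcal K_1$ they are locally equal to $1$ off a negligible event. Therefore $\Upsilon=O(1)$ and $\E\Upsilon=\E\Upsilon_0+o(1)$.

Let $\widetilde p$ be the vector of observations, and let $\varphi$ be bounded and smooth with bounded gradient. Write $\delta$ for the Skorohod integral, the adjoint of $D$. By (\ref{hide}),
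\[
\frac d{ds}\E[\Upsilon\varphi(\widetilde p)]=\E\big[\varphi(\widetilde p)\big(\partial_s\Upsilon-\delta(\Upsilon c)\big)\big]+h_0\sum_i\E\big[\Upsilon\bar V(t_i)\,\partial_i\varphi(\widetilde p)\big].
\]
The operator $\delta$ is bounded from $\mathbb D^{1,2}(L^2)$ to $L^2$ \cite[Proposition 1.3.1]{Nua}. So the first term is at most $C\|\varphi\|_\infty$ in absolute value.

Without noise, the second term is zero because $h_0=T/n$. With noise, integrate by parts in each $\zeta_i$. The location scores of the $\zeta_i$ are i.i.d., centred, square integrable, and independent of $(\Upsilon,\bar V)$. The second term is thus at most $Ch_0\sqrt n\,\|\varphi\|_\infty\le C\|\varphi\|_\infty$.

The measures $\lambda_s(A)=\E[\Upsilon\,1_A(\widetilde p)]$ are therefore Lipschitz in $s$ for the total variation norm, uniformly in $n$. Since $0\le\Upsilon\le1$ and the coefficients were not changed on $\mathcal K_1$, we have $\lambda_s\le P_{n,s}$. Consequently
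\[
P_{n,0}(A)+P_{n,s}(A^c)\ge\lambda_0(A)+\lambda_0(A^c)-C|s|=\E\Upsilon_0\big|_{s=0}-C|s|+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from Theorem \ref{upper} with $\hat\psi_n=\psi(\hat\vartheta^{\le j})$.

For (b), there are points $\vartheta$ arbitrarily near the base point at which $\partial_e\psi\ne0$ for some direction $e$ of $\vartheta^j$. Solutions depend continuously on the parameter, so the probability of staying in $\mathcal V$ is positive at such points. For small fixed $s\ne0$, the two models of Theorem \ref{lower} lie in $\mathcal O$. Their values of $\psi$ differ by at least $2c\,\varepsilon_j$ for some $c>0$. Apply that theorem to $A=\{|\hat\psi_n-\psi(\vartheta)|\ge c\,\varepsilon_j\}$. If $j=\infty$, the two models do not depend on $n$, so no estimator is consistent at both.
\end{proof}

\begin{proof}[Proof of Corollary \ref{classes}]
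(i) Every function is spanned by $p$, so $L=0$.

(ii) Here $w_1=1$ and $z^0=\sigma^2$. The drivers $(p,\sigma^2)$ span every function, so $L=J=1$. Since $\Phi_0$ is itself a coordinate, $\vartheta^0$ is empty.

(iii) By induction, all earlier coordinates are drivers. If $f_\ell$ gives new coordinates, ellipticity yields $w_\ell=1$ and (H3)(i). Otherwise the algorithm stops.

(iv) If $L=0$, the exponent is $1/2$. Suppose that $w_1=1$. If $f_2$ gives no third coordinate, or gives a spanned one, the algorithm stops. If it gives one that is not spanned, then $w_2=1$ and $L=2$. The possible exponents are $1/2$, $1/4$ and $1/8$.

Suppose that $w_1\ge2$. Then $\sigma^2$ is a spanned coordinate. The functions $\nabla_1\sigma^2$ and $\nabla_0\sigma^2$ are not both functions of $(p,\sigma^2,\theta)$, since all words would then be spanned. The first of them that is not gives the third coordinate $y$. It is not spanned, for the same reason. Hence $w_1=2$ or $w_1=3$, respectively, and $L=1$. Condition (H3) holds wherever $\gamma(y)\ne0$. For $w_1=3$, formula (\ref{alpha}) gives $1/2$, $3/8$, $1/4$ and $1/8$. For $w_1=2$ it gives $1/2$, $1/3$ and $1/6$. The value $1/3$ does not occur, because $\Phi_1=y$ is a coordinate and so $\vartheta^1$ is empty.

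It remains to check the rows of Table \ref{tab}.
\begin{enumerate}
\item Here $L=0$, and $\Phi_0$ contains $v$, $\beta$ and $\kappa(m-v)$.
\item Here $w_1=3$, $\Phi_0=v$, $\Phi_1=\beta$, $\Phi_2=(y,0)$, and $f_2$ contains $\varsigma^2$.
\item Here $w_1=2$, $\Phi_0=v$, $\Phi_1=y$, and $f_2=(\kappa(m-v),0,\varsigma^2)$.
\item Here $w_1=w_2=1$, $\Phi_0=v$, $\Phi_1=(\nu\rho,\nu^2v)$ and $z^1=\nu\rho$. The vector $f_3$ contains $\varsigma^2(\nu^2-(z^1)^2)$. All coordinates are then drivers, so no $\nabla_If_3$ involves the drift parameters.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{rational}]
The value $1/2$ is in Table \ref{tab}. Any other value can be written as $(w+1-i)/(2(w+1))$ with integers $2\le i\le w$, after doubling numerator and denominator if necessary. Consider, on $\{y_0>0\}$,
\[
dp=\sqrt{y_0}\,dW,\qquad dy_k=\theta\,1_{\{k=i-2\}}dt+y_{k+1}\,dp\quad(0\le k\le w-2),\qquad dy_{w-1}=dW'.
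\]
Successive brackets of the two diffusion fields span all $\partial/\partial y_k$, so (H1) holds. We have $\nabla_1^ky_0=y_k$ for $k\le w-1$. Among the words containing the letter $0$, the only one that can be non-zero is $\nabla_0\nabla_1^{i-2}y_0=\theta$, of weight $i$. Thus $L=1$, $w_1=w$ and $z^k=y_k$. Every point is regular and satisfies (H3), and $\theta$ has level $i$.
\end{proof}

\end{document}
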